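\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LC}{L_{\mathrm C}}
\newcommand{\LM}{L_{\mathrm{MM}}}
\newcommand{\LR}{L_{\mathrm{RM}}}
\newcommand{\LT}{L_{\mathrm{TB}}}

\title{Robustness of Persuasion to the Preferences\\ of Many Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradwohl, Hu and Smorodinsky proved that four properties coincide in finite persuasion models with one receiver: continuity of the sender's value in receiver preferences, robustness for a max-min sender, robustness for a regret-minimizing sender, and robustness to tie-breaking. We prove this equivalence for any finite number of receivers with private messages, compact metric state and action spaces, and continuous utilities. We require that the benchmark have no externalities among receivers, while its perturbations may have them. In the same setting, the max-min loss equals the tie-breaking loss. With finitely many actions, this loss is at most an explicit multiple of the drop in value, and the bound is attained. If the benchmark has externalities, continuity no longer implies robustness, but both are topologically generic when there are at least two states.
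\end{abstract}

\section{Introduction}

In Bayesian persuasion \citep{KG}, a sender commits to a way of disclosing information in order to influence a receiver. Her optimal policy typically leaves the receiver exactly indifferent, and so it depends on fine details of his preferences. What happens if these preferences are known only approximately?

\citet{GHS}, henceforth GHS, distinguish four ways in which such ignorance might be harmless. A model is \emph{continuous} if the value of a sender who knows the preferences changes little when they are perturbed. It is \emph{MM-robust} or \emph{RM-robust} if a sender who does not know the perturbation still obtains nearly the benchmark value when she maximizes her worst-case utility or minimizes her regret, respectively. It is \emph{robust to tie-breaking} if she can approach that value however ties are resolved. GHS prove that the four notions are equivalent for one receiver, finitely many states and finitely many actions.

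Many applications have a continuum of states or actions, and many have several receivers, such as voters or customers, whose joint behavior matters to the sender. We ask whether the equivalence extends to them. The following example shows what changes with several receivers.

\begin{example}\label{ex:audit}
A firm (the sender, she) has $m\ge2$ divisions, each sound or unsound. The state $\omega$ is uniform on $\{0,1\}^m$. There are $k+1$ receivers, where $k\ge1$. An analyst picks a division $j$ and a verdict $b$, and earns $1$ if $\omega_j=b$ and $0$ otherwise. Each of $k$ auditors picks a division and is indifferent among all divisions. The firm earns $0$ if all receivers pick the same division and $1$ otherwise. With favorable tie-breaking her value is $1$.

Under any policy, the analyst picks some division with probability at least $1/m$, and all auditors may pick that division. Adverse tie-breaking therefore costs the firm at least $1/m$.

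Now perturb the receivers' utilities by less than $1/4$, possibly making them depend on each other's actions, and let the firm know the perturbation. She can draw $j$ independently of the state, tell the analyst $(j,\omega_j)$, and tell the auditors nothing. The analyst then reports this pair. Take a Nash equilibrium of the remaining finite game, in which the firm chooses $j$ and the auditors choose divisions, and let the firm commit to her equilibrium lottery. If auditor $i$ plays the mixed action $\alpha_i$, the firm loses
\[
\min_j\prod_{i=1}^k\alpha_i(j)\le\Big(\prod_{i=1}^k\prod_{j=1}^m\alpha_i(j)\Big)^{1/m}\le m^{-k}.
\]
When $k\ge2$, no small perturbation known to the firm harms her as much as adverse tie-breaking does.\hfill$\square$
\end{example}

The proof of GHS reproduces the effect of adverse tie-breaking by a perturbation of preferences. The example shows that this can be impossible with several receivers. Our main result is that the equivalence nevertheless holds (Theorem~\ref{thm:equiv}). It covers any finite number of receivers with private messages, compact metric state and action spaces, and any continuous sender utility. Each receiver's benchmark utility must be a continuous function of his own action and the state, while perturbations are arbitrary continuous functions of all actions and the state. For one receiver and finite spaces, we recover Theorems~1 and~2 of GHS.

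We deduce the equivalence from a comparison of the four losses that also applies to non-robust models (Theorem~\ref{thm:loss}). As her uncertainty vanishes, a max-min sender loses exactly what adverse tie-breaking would cost her. With finitely many actions, this loss is at most $M$ times that of an informed sender, where $M$ depends only on the numbers of duplicate actions. Example~\ref{ex:audit} attains the bound.

Section~\ref{sec:model} defines the model and the losses. Section~\ref{sec:main} states the two theorems and derives them from a sufficiency argument (Section~\ref{sec:suff}) and a necessity argument (Section~\ref{sec:nec}). Section~\ref{sec:ext} allows externalities in the benchmark. The equivalence then fails already for two receivers (Proposition~\ref{prop:fail}), although robustness is topologically generic when there are at least two states (Theorem~\ref{thm:generic}).

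\subsection{Related literature}

The closest work is GHS. From it we take the four notions, the attention to duplicate actions, and the argument behind Lemma~\ref{lem:losses}. \citet{LRS} study robustness to tie-breaking for one receiver in compact spaces. They give sufficient conditions and prove genericity in finite models. Lemma~\ref{lem:harden} adapts a device used by them and by \citet{LC}: mix a posterior with a belief at which the desired action is strictly better.

For one receiver, the step from continuity to robustness to tie-breaking has a short proof, also in compact spaces. It suffices to subtract a small multiple of the sender's utility from the receiver's. This is Molodtsov's method for Stackelberg problems \citep[see][]{LM}, and the same term appears in the perturbation of GHS. Our contribution therefore lies mainly in the case of several receivers, where the method fails. In Example~\ref{ex:audit} with $k\ge2$, if all auditors avoid the analyst's division, then no single auditor can hurt the firm, and the perturbation leaves her value at $1$.

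Private persuasion without externalities is studied by \citet{AB} and \citet{DX}. With externalities, the model is that of \citet{BM}. \citet{DR} show that in generic finite games every obedient outcome is a limit of obedient outcomes in which distinct beliefs have disjoint best replies. Our genericity result concerns the use of one policy across all nearby games. Its finite step relies on dual reduction \citep{Myerson,Viossat}, which builds on the duality argument of \citet{HS}.

\section{Model and Preliminaries}\label{sec:model}

There are $n\ge1$ receivers. The state space $\Omega$ and the action spaces $A_1,\dots,A_n$ are nonempty compact metric spaces, with all metrics denoted by $d$. Let $A=\prod_iA_i$. The prior $\mu_0$ has full support, and the sender's utility $v:A\times\Omega\to[0,1]$ is continuous.

A \emph{type} $\theta=(u_1,\dots,u_n)$ lists continuous receiver utilities $u_i:A\times\Omega\to\mathbb R$, and $G(\theta)$ denotes the resulting model. Types carry the sup norm, and $\Ball_\delta(\theta)$ is the closed ball of radius $\delta$ in the space of all types. A type is \emph{separable} if each $u_i$ depends only on $(a_i,\omega)$. When $n=1$, every type is separable.

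A \emph{policy} $\pi$ is a joint distribution of the state and of messages $s_1,\dots,s_n$, with marginal $\mu_0$ on $\Omega$. Messages lie in $[0,1]$, or equivalently in arbitrary standard Borel spaces. A policy is \emph{finite} if it uses finitely many messages. Receiver $i$ observes only $s_i$. A strategy is a Markov kernel from his messages to $A_i$, and an equilibrium is a strategy profile from which no receiver gains ex ante by deviating. Equilibria exist if $\pi$ is finite \citep{Glicksberg} or if $\theta$ is separable.

An \emph{outcome} is a distribution $x\in\Delta(A\times\Omega)$ with marginal $\mu_0$. The set $X$ of outcomes is weakly compact. Write $\ip{h}{x}=\int h\,dx$. Let $W(\theta,\pi)$ and $\underline W(\theta,\pi)$ be the supremum and the infimum of $\ip{v}{x}$ over equilibrium outcomes, both set to $0$ if there is no equilibrium. The sender's value is
\[
W^*(\theta):=\sup_\pi W(\theta,\pi).
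\]
An outcome can be used as a policy whose messages are recommended actions. It is \emph{$\epsilon$-obedient} if no receiver gains more than $\epsilon$ ex ante by deviating when the others follow their recommendations. It is \emph{obedient} if this holds for $\epsilon=0$. The next lemma is standard; Appendix~\ref{app:model} contains the proofs for this section.

\begin{lemma}\label{lem:usc}
$W^*(\theta)$ is the maximum of $\ip{v}{x}$ over obedient outcomes. If $\theta_k\to\theta$, $\epsilon_k\to0$, and $x_k$ is $\epsilon_k$-obedient at $\theta_k$, then $\limsup_k\ip{v}{x_k}\le W^*(\theta)$. In particular, $W^*$ is upper semicontinuous.
\end{lemma}

Fix a benchmark $\theta_0$, and let $W^-(\delta):=\inf_{\theta\in\Ball_\delta(\theta_0)}W^*(\theta)$.

\begin{definition}
The \emph{continuity loss} is $\LC:=W^*(\theta_0)-\lim_{\delta\downarrow0}W^-(\delta)$. The model $G(\theta_0)$ is \textbf{continuous} if $\LC=0$.
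\end{definition}

By Lemma~\ref{lem:usc}, this means exactly that $W^*$ is continuous at $\theta_0$.

\subsection{Robustness}

Suppose the sender knows only that the type lies in a set $\Theta$. A policy is \emph{$\delta$-max-min} for $\Theta$ if it maximizes $\inf_{\theta\in\Theta}W(\theta,\pi)$ up to an error $\delta$. It is \emph{$\delta$-regret-minimizing} if it minimizes $\sup_{\theta\in\Theta}[W^*(\theta)-W(\theta,\pi)]$ up to an error $\delta$.

\begin{definition}
The \emph{max-min loss} is
\[
\LM:=\lim_{\delta\downarrow0}\ \sup\,|W(\theta,\pi)-W^*(\theta_0)|,
\]
where the supremum is over all $\Theta\subseteq\Ball_\delta(\theta_0)$ containing $\theta_0$, all $\theta\in\Theta$, and all $\delta$-max-min policies $\pi$ for $\Theta$. The loss $\LR$ is defined likewise with $\delta$-regret-minimizing policies. The model is \textbf{MM-robust} if $\LM=0$ and \textbf{RM-robust} if $\LR=0$.
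\end{definition}

\begin{definition}
For separable $\theta_0$, the \emph{tie-breaking loss} is $\LT:=W^*(\theta_0)-\sup_\pi\underline W(\theta_0,\pi)$. The model is \textbf{robust to tie-breaking} if $\LT=0$.
\end{definition}

Let $\Lambda(\delta):=\sup_\pi\inf_{\theta\in\Ball_\delta(\theta_0)}W(\theta,\pi)$ be the max-min value on a ball.

\begin{lemma}\label{lem:losses}
For every $\theta_0$, separable or not, $\LM=W^*(\theta_0)-\lim_{\delta\downarrow0}\Lambda(\delta)$ and
\[
0\le\LC\le\LM\le\LR\le\LM+\LC.
\]
\end{lemma}

GHS use exact optimizers, which exist in their setting. The proof of Lemma~\ref{lem:losses} applies to exact optimizers as well, so the two definitions of robustness agree there.

\section{The Four Notions Are Equivalent}\label{sec:main}

Throughout this section, $\theta_0=(u_1,\dots,u_n)$ is separable.

\begin{theorem}\label{thm:equiv}
For any separable $\theta_0$, the following are equivalent:
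\begin{enumerate}
\item $G(\theta_0)$ is continuous.
\item $G(\theta_0)$ is MM-robust.
\item $G(\theta_0)$ is RM-robust.
\item $G(\theta_0)$ is robust to tie-breaking.
\item For every $\epsilon>0$ there are a finite policy and $\delta>0$ such that every equilibrium, at every type in $\Ball_\delta(\theta_0)$, gives the sender at least $W^*(\theta_0)-\epsilon$.
\end{enumerate}
\end{theorem}

The quantitative version needs some notation. The \emph{duplicate class} of $a\in A_i$ is the compact set $R_i(a):=\{b\in A_i:u_i(b,\cdot)=u_i(a,\cdot)\}$. For $r>0$, let $m_i(r)$ be the least integer such that every duplicate class of receiver $i$ contains an $r$-net with at most $m_i(r)$ points. It is finite because $A_i$ is compact. Define
\[
M(r):=\frac{\prod_i m_i(r)}{\max_i m_i(r)},\qquad
\osc(r):=\max\{|v(a,\omega)-v(b,\omega)|:\omega\in\Omega,\ \max_i d(a_i,b_i)\le r\}.
\]
If the action sets are finite, let $M$ be the value of $M(r)$ for small $r$, at which $m_i(r)$ is the size of receiver $i$'s largest duplicate class.

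\begin{theorem}\label{thm:loss}
For any separable $\theta_0$ and any $r>0$,
\[
\LC\ \le\ \LM\ =\ \LT\ \le\ M(r)\,\LC+\osc(r).
\]
In particular, $\LT\le M\LC$ if the action sets are finite, and $\LC=\LM=\LT$ if at most one receiver has distinct actions that are duplicates.
\end{theorem}

The factor $M$ cannot be improved in general. In Example~\ref{ex:audit} we have $M=m^{k-1}$, so
\[
1/m\le\LT\le m^{k-1}\LC\le 1/m,
\]
and all these inequalities are equalities. The proofs omitted below are in Appendix~\ref{app:main}.

\subsection{Robustness to Tie-Breaking Is Sufficient}\label{sec:suff}

Any payoff that the sender can guarantee against tie-breaking can nearly be guaranteed against perturbations too.

\begin{proposition}\label{prop:suff}
For every policy $\pi$ and $\epsilon>0$, there are a finite policy $\pi'$ and $\delta>0$ such that $\underline W(\theta,\pi')\ge\underline W(\theta_0,\pi)-\epsilon$ for all $\theta\in\Ball_\delta(\theta_0)$. Consequently, $\LM\le\LT$.
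\end{proposition}

The policy $\pi'$ tells each receiver his posterior under $\pi$ up to a small error. His action is then nearly optimal at that posterior, and so is close to an exact best reply with high probability.

\subsection{Robustness to Tie-Breaking Is Necessary}\label{sec:nec}

We first reduce each receiver to finitely many duplicate classes. For a finite measure $\mu$ on $\Omega$, write
\[
u_i(a,\mu):=\int u_i(a,\omega)\,\mu(d\omega),\qquad
\ell_i(a,\mu):=\max_{b\in A_i}u_i(b,\mu)-u_i(a,\mu).
\]
The set of best replies is $A_i^*(\mu):=\{a:\ell_i(a,\mu)=0\}$. We write $g\mu_0$ for the measure with density $g$ with respect to $\mu_0$.

\begin{definition}
Let $\eta\in(0,1)$. An \emph{$\eta$-menu} for receiver $i$ is a finite set $E_i\subseteq A_i$, no two elements of which are duplicates, together with a tolerance $\gamma_e\in(0,\eta]$ and a Borel function $g_e:\Omega\to[0,1]$ for each $e\in E_i$, such that:
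\begin{itemize}
\item[(M1)] for every $\mu\in\Delta(\Omega)$, some $e\in E_i$ has $\ell_i(e,\mu)<\gamma_e$;
\item[(M2)] $\eta\,[u_i(e,g_e\mu_0)-u_i(b,g_e\mu_0)]\ge\gamma_e$ whenever $e\in E_i$ and $d(b,R_i(e))\ge\eta$.
\end{itemize}
\end{definition}

By (M1), some item is always nearly optimal. By (M2), a small amount of extra evidence makes up that item's shortfall against all actions far from its class. The tolerance is allowed to depend on the item, so no uniform incentive gap is required.

\begin{lemma}\label{lem:menu}
Every receiver has an $\eta$-menu for every $\eta\in(0,1)$.
\end{lemma}

Fix such menus and let $E=\prod_iE_i$. For an outcome $y$ and $e\in E_i$, let $y_{i,e}$ be the measure on $\Omega$ given by $y_{i,e}(B)=y(a_i=e,\ \omega\in B)$. Let $Y$ be the compact convex set of outcomes supported on $E\times\Omega$ that satisfy, for every $i$,
\begin{equation}\label{eq:Y}
\ell_i(e,y_{i,e})\le\gamma_e\,y_{i,e}(\Omega)\qquad\text{for all }e\in E_i.
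\end{equation}
If receiver $i$ always chooses an item satisfying (M1) at his posterior, then \eqref{eq:Y} holds by averaging.

A \emph{rule} $\sigma_i$ assigns to each $e\in E_i$ a lottery $\sigma_i(e)\in\Delta(R_i(e))$. For a profile of rules $\sigma$, let $y\sigma$ be the outcome obtained by drawing items and a state from $y$, and then drawing each $a_i$ independently from $\sigma_i(e_i)$. This outcome is affine in $y$ and in each $\sigma_i$ separately. We write $f$ for a profile of deterministic rules, and define
\[
\Gamma_\eta:=\sup_{y\in Y}\ \min_f\ \ip{v}{yf}.
\]
The next two lemmas place $\Gamma_\eta$, up to a small error, between the max-min value and the value under adverse tie-breaking.

\begin{lemma}\label{lem:harden}
$\sup_\pi\underline W(\theta_0,\pi)\ge\Gamma_\eta-\eta-\osc(\eta)$.
\end{lemma}

\begin{lemma}\label{lem:force}
For every policy $\pi$ there is a separable $\theta\in\Ball_\eta(\theta_0)$ with $W(\theta,\pi)\le\Gamma_\eta$.
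\end{lemma}

The type in Lemma~\ref{lem:force} depends on the policy, so the lemma does not restrict a sender who knows the type. The key step is the following bound on such a sender. A single perturbation can prevent her from doing much better than if the receivers randomized independently among duplicates, with any prescribed probabilities.

\begin{lemma}\label{lem:mix}
For every profile of rules $\sigma$,
\[
\max_{y\in Y}\ip{v}{y\sigma}\ \ge\ c_\eta:=W^-(3\sqrt\eta)-n\sqrt\eta.
\]
\end{lemma}

The proof applies the minimax theorem over perturbations. This yields one outcome together with, for each receiver, a comparison outcome in which that receiver follows his rule. A coupling then merges the $n$ comparison outcomes.

To finish, we let the rules be uniform lotteries. No choice of duplicates can raise the sender's payoff much above her value. If the average choice gives nearly her value, then every choice must do so.

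\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Lemmas~\ref{lem:harden} and~\ref{lem:force} give
\begin{equation}\label{eq:sandwich}
\Lambda(\eta)\le\Gamma_\eta\le W^*(\theta_0)-\LT+\eta+\osc(\eta).
\end{equation}
Letting $\eta\downarrow0$ shows that $\LM\ge\LT$. By Proposition~\ref{prop:suff} and Lemma~\ref{lem:losses}, $\LC\le\LM=\LT$.

Fix $r$, and number the receivers so that $m_1(r)$ is largest. Let $b_\eta$ be the supremum of $\ip{v}{y\sigma}$ over $y\in Y$ and all $\sigma$. By \eqref{eq:Y}, every $y\sigma$ is $\eta$-obedient at $\theta_0$. Lemma~\ref{lem:usc} thus gives $\limsup_{\eta\downarrow0}b_\eta\le W^*(\theta_0)$.

For $i\ge2$, let $\sigma_i(e)$ be uniform on an $r$-net of $R_i(e)$ with at most $m_i(r)$ points. Apply Lemma~\ref{lem:mix} to every $\sigma_1$, and then the minimax theorem to the pair $(y,\sigma_1)$. We obtain one $y\in Y$ with $\ip{v}{y(\sigma_1,\sigma_{-1})}\ge c_\eta$ for all $\sigma_1$.

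Given $f$, let $f_1'=f_1$, and for $i\ge2$ let $f_i'(e)$ be a net point within distance $r$ of $f_i(e)$. For $i\ge2$ there is a rule $\sigma_i'$ such that
\[
\sigma_i=\tfrac1{m_i(r)}f_i'+\big(1-\tfrac1{m_i(r)}\big)\sigma_i'.
\]
Expanding in each receiver's rule, we get
\[
c_\eta\le\ip{v}{y(f_1,\sigma_{-1})}\le\tfrac1{M(r)}\ip{v}{yf'}+\big(1-\tfrac1{M(r)}\big)b_\eta.
\]
Since $\ip{v}{yf}\ge\ip{v}{yf'}-\osc(r)$, it follows that
\[
\Gamma_\eta\ge M(r)c_\eta-(M(r)-1)b_\eta-\osc(r).
\]
As $\eta\downarrow0$, we have $c_\eta\to W^*(\theta_0)-\LC$. Together with \eqref{eq:sandwich}, this gives $\LT\le M(r)\LC+\osc(r)$. The two special cases follow by letting $r\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
If $\LC=0$, then $\LT\le\osc(r)$ for every $r>0$, so $\LT=0$. Thus (1) implies (4). Proposition~\ref{prop:suff} shows that (4) implies (5). By Lemma~\ref{lem:losses}, (5) implies (2), (2) implies (3), and (3) implies (1).
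\end{proof}

\section{Externalities, Genericity, and Non-Robustness}\label{sec:ext}

Separability of the benchmark cannot be dropped from Theorem~\ref{thm:equiv}. Without it, ignorance can cost the sender almost everything in a continuous model.

\begin{proposition}\label{prop:fail}
For every $m\ge2$ there is a finite model with two receivers and $m$ states in which $W^*(\theta_0)=1$, $\LC=0$ and $\LR\ge\LM\ge1-1/m$.
\end{proposition}

In this model, an indifferent receiver nominates a candidate, and the sender wants a second receiver to approve the nominee. An informed sender tilts the second receiver's belief slightly toward whoever will be nominated. An ignorant sender does not know which way to tilt. Such models are, however, exceptional.

\begin{theorem}\label{thm:generic}
Suppose $|\Omega|\ge2$. Let $\mathcal R$ be the set of types at which the model is continuous, MM-robust and RM-robust for every continuous $v:A\times\Omega\to[0,1]$. Then $\mathcal R$ is a dense $G_\delta$ subset of the space of all types. Its separable members form a dense $G_\delta$ subset of the separable types, and they are also robust to tie-breaking for every such $v$.
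\end{theorem}

Both results are proved in Appendix~\ref{app:ext}.

\subsection{Two Caveats}

First, with several receivers, continuity in Theorem~\ref{thm:equiv} must be tested against perturbations that include externalities. Consider a small separable perturbation of Example~\ref{ex:audit}. An uninformed auditor has a pure best reply that the firm can predict, and she can direct the analyst to another division. Her value therefore stays at $1$ along separable types, although the model is not robust.

Second, two related results of GHS are not subsumed by ours. We do not extend their characterization by optimal policies supported on non-critical posteriors. Also, their genericity result for finite models is in terms of Lebesgue measure, whereas Theorem~\ref{thm:generic} is topological.

\appendix

\section{Standard Tools and Proofs for Section~\ref{sec:model}}\label{app:model}

We use the following minimax theorem \citep{Fan}. Let $Z$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $H$ be a nonempty convex set. If $F:Z\times H\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_Z\inf_HF=\inf_H\max_ZF$. We also use the existence of mixed equilibria in games with finitely many players, compact metric action sets and continuous payoffs \citep{Glicksberg}. Borel selections of maximizers are supplied by the measurable maximum theorem \citep[Theorem~18.19]{AliB}.

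\begin{proof}[Proof of Lemma~\ref{lem:usc}]
Every equilibrium outcome is obedient, because a deviation from recommendations can be composed with the equilibrium strategy. Conversely, an obedient outcome is an equilibrium outcome when used as a policy. The uninformative policy shows that obedient outcomes exist.

By compactness of $X$, it remains to show that any limit point $x$ of the sequence $(x_k)$ is obedient at $\theta$. Consider a deviation that plays finitely many actions, with probabilities continuous in the recommendation. Its gain is jointly continuous in the type and the outcome, and hence is nonpositive at $(\theta,x)$. These deviations approximate the payoff of any deviation at $x$. Indeed, round the deviation's actions to a fine finite net, and approximate the resulting Borel map into a simplex by a continuous map in $L^1(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:losses}]
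Let $W^+(\delta):=\sup_{\theta\in\Ball_\delta(\theta_0)}W^*(\theta)$, which tends to $W^*(\theta_0)$ by Lemma~\ref{lem:usc}. Clearly $\Lambda(\delta)\le W^-(\delta)\le W^*(\theta_0)$. Taking $\Theta=\Ball_\delta(\theta_0)$ shows that both $\LM$ and $\LR$ are at least $W^*(\theta_0)-\lim_{\delta\downarrow0}\Lambda(\delta)$.

Now take any nonempty $\Theta\subseteq\Ball_\delta(\theta_0)$. On $\Theta$, a $\delta$-max-min policy gives payoffs between $\Lambda(\delta)-\delta$ and $W^+(\delta)$. The minimax regret on $\Theta$ is at most $W^+(\delta)-\Lambda(\delta)$. A $\delta$-regret-minimizing policy therefore gives payoffs between $W^-(\delta)-[W^+(\delta)-\Lambda(\delta)]-\delta$ and $W^+(\delta)$. Let $\delta\downarrow0$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

Given a policy, let $\mu_i=\mu_i(s_i)$ denote receiver $i$'s posterior on $\Omega$. At $\theta_0$, a profile is an equilibrium if and only if $a_i\in A_i^*(\mu_i)$ almost surely for every $i$.

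\subsection{Sufficiency}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Each $u_i$ is uniformly continuous on $A_i\times\Delta(\Omega)$. For each $k$ we can thus partition $\Delta(\Omega)$ into finitely many Borel cells, on each of which every function $u_i(a,\cdot)$ varies by at most $1/k$. Let $\pi^k$ draw $(s,\omega)$ from $\pi$ and tell receiver $i$ only the cell containing $\mu_i(s_i)$.

Take any $\theta_k\in\Ball_{1/k}(\theta_0)$ and any equilibrium of $(\theta_k,\pi^k)$. Realize the equilibrium actions $a^k$, for all $k$, on one probability space with $(s,\omega)$. Conditional on receiver $i$'s cell, the expected payoff at $\theta_k$ of any action $a$ is within $2/k$ of $u_i(a,\mu_i)$. Hence $\ell_i(a_i^k,\mu_i)\le4/k$ almost surely. By compactness of $A_i$, it follows that $d(a_i^k,A_i^*(\mu_i))\to0$ almost surely.

Let $b_i^k$ be a point of $A_i^*(\mu_i)$ nearest to $a_i^k$, selected as a Borel function of $(a_i^k,\mu_i)$. Receiver $i$ can generate $b_i^k$ from $s_i$ and his own randomization. So $b^k$ is equilibrium play under $(\theta_0,\pi)$, and $\mathbb E\,v(b^k,\omega)\ge\underline W(\theta_0,\pi)$. By bounded convergence,
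\[
\liminf_k\mathbb E\,v(a^k,\omega)\ge\underline W(\theta_0,\pi).
\]
The types and equilibria were arbitrary, so $\pi'=\pi^k$ and $\delta=1/k$ work for large $k$. The inequality $\LM\le\LT$ now follows from Lemma~\ref{lem:losses}.
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Lemma~\ref{lem:menu}]
Fix $\mu\in\Delta(\Omega)$. Choose $e\in A_i^*(\mu)$ maximizing the continuous function
\[
\Phi(b):=\int\exp(u_i(b,\omega))\,\mu_0(d\omega)
\]
over $A_i^*(\mu)$. Extend $u_i$ linearly to lotteries $p\in\Delta(A_i)$. We claim that $u_i(p,\cdot)\ge u_i(e,\cdot)$ implies $p(R_i(e))=1$. Such a lottery is concentrated on $A_i^*(\mu)$, so Jensen's inequality gives
\[
\Phi(e)\ge\int\Phi\,dp\ge\int\exp(u_i(p,\omega))\,\mu_0(d\omega)\ge\Phi(e).
\]
The exponential is strictly convex and strictly increasing. Equality therefore forces $u_i(b,\omega)=u_i(e,\omega)$ for $p\otimes\mu_0$-almost every $(b,\omega)$. Continuity and full support prove the claim.

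Let $S=\{b:d(b,R_i(e))\ge\eta\}$. If $S\neq\emptyset$, the claim and full support show that the continuous function
\[
p\mapsto\int[u_i(e,\omega)-u_i(p,\omega)]^+\mu_0(d\omega)
=\sup_{0\le g\le1}\,[u_i(e,g\mu_0)-u_i(p,g\mu_0)]
\]
has a positive minimum on the compact set $\Delta(S)$. By the minimax theorem, there are a Borel $g:\Omega\to[0,1]$ and $\kappa\in(0,1]$ with $u_i(e,g\mu_0)-u_i(b,g\mu_0)\ge\kappa$ for all $b\in S$. If $S=\emptyset$, take $g=0$ and $\kappa=1$. In both cases (M2) holds with $\gamma=\eta\kappa$.

The open set $\{\mu':\ell_i(e,\mu')<\gamma\}$ contains $\mu$. As $\mu$ varies, these sets cover $\Delta(\Omega)$. A minimal finite subcover gives (M1). Two sets associated with the same duplicate class are nested, so minimality ensures that each class occurs at most once.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harden}]
Fix $y\in Y$ and put $q_{i,e}=y_{i,e}(\Omega)$. Define a finite policy with two branches. With probability $1-\eta$, draw items and a state from $y$, and send each receiver his item. With probability $\eta$, draw $\omega$ from $\mu_0$ and, independently across receivers, send $e\in E_i$ with probability $q_{i,e}g_e(\omega)$ and a null message otherwise.

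If $q_{i,e}=0$, message $e$ is never sent. Otherwise, receiver $i$'s unnormalized belief after it is $(1-\eta)y_{i,e}+\eta q_{i,e}g_e\mu_0$. By \eqref{eq:Y} and (M2), action $e$ then beats every $b$ with $d(b,R_i(e))\ge\eta$ by at least
\[
-(1-\eta)q_{i,e}\gamma_e+q_{i,e}\gamma_e>0.
\]
So in every equilibrium he plays within $\eta$ of $R_i(e)$. On the first branch, play is thus a mixture of profiles of pure strategies, each within $\eta$ of some $f$. The sender's payoff on that branch is at least $\min_f\ip{v}{yf}-\osc(\eta)$. The second branch lowers her total payoff by at most $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:force}]
By compactness of $\Delta(\Omega)$, (M1) remains true when the $\gamma_e$ are replaced by any sufficiently close numbers $\beta_e\in(0,\gamma_e)$. Choose these so that, for distinct $e,e'\in E_i$, the difference $\beta_e-\beta_{e'}$ is not an atom of the distribution of $u_i(e',\mu_i)-u_i(e,\mu_i)$ under $\pi$. This excludes only countably many hyperplanes.

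Almost surely, $u_i(e,\mu_i)+\beta_e$ then has a unique maximizer $e_i\in E_i$. By (M1), its maximum $T_i$ exceeds $\max_bu_i(b,\mu_i)$. Hence $\ell_i(e_i,\mu_i)<\gamma_{e_i}$, and the law $y$ of $(e_1,\dots,e_n,\omega)$ belongs to $Y$. Choose $f$ with $\ip{v}{yf}\le\Gamma_\eta$.

Put $\rho_i(a,b)=d(a,b)+\|u_i(a,\cdot)-u_i(b,\cdot)\|_\infty$, and define a separable type $\theta\in\Ball_\eta(\theta_0)$ by
\[
u_i'(a,\omega):=u_i(a,\omega)+\max_{e\in E_i}\,[\beta_e-\rho_i(a,f_i(e))]^+.
\]
At $\mu_i$, the action $f_i(e_i)$ earns at least $T_i$. An action with no bonus earns less than $T_i$. An action $a$ whose positive bonus is attained at $e$ earns at most $u_i(e,\mu_i)+\beta_e-d(a,f_i(e))$. This is less than $T_i$ unless $e=e_i$ and $a=f_i(e_i)$. Thus $yf$ is the only equilibrium outcome of $(\theta,\pi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
We use the total variation distance
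\[
\TV(x,x')=\sup\{\ip{h}{x-x'}:h\text{ continuous},\ 0\le h\le1\}.
\]
Define an operator $P_i$ on outcomes as follows. If $a_i\in R_i(e)$ for some $e\in E_i$, replace $a_i$ by a fresh draw from $\sigma_i(e)$; otherwise leave it unchanged. The classes are closed and disjoint, so $P_i$ is a well-defined Markov operator. It does not increase total variation distances, and $P_iP_i=P_i$.

Let $X_i$ consist of the outcomes $P_iw$, where $w$ is any outcome under which $a_i\in E_i$ almost surely and \eqref{eq:Y} holds for receiver $i$. Since $E_i$ is finite, $P_i$ is weakly continuous on the compact convex set of such $w$. Hence $X_i$ is compact and convex.

\emph{Step 1: minimax over perturbations.} Let $Z=X\times X_1\times\dots\times X_n$. Let $H$ be the set of profiles of continuous functions $h_i:A\times\Omega\to[0,3]$, and define
\[
F\big((x,x^1,\dots,x^n),h\big):=\ip{v}{x}+\sum_i\ip{h_i}{x^i-x}.
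\]
Fix $h\in H$, and let $x$ be an optimal obedient outcome at the type $(u_i-\sqrt\eta\,h_i)_i$. Then $\ip{v}{x}\ge W^-(3\sqrt\eta)$.

Consider this deviation of receiver $i$. Given his recommendation, he computes his posterior on $\Omega$, takes the first $e\in E_i$ satisfying (M1) in a fixed order, and plays $\sigma_i(e)$. The resulting outcome $x^i$ lies in $X_i$, and $\ip{u_i}{x^i-x}\ge-\eta$. Obedience gives $\ip{u_i-\sqrt\eta\,h_i}{x^i-x}\le0$, so $\ip{h_i}{x^i-x}\ge-\sqrt\eta$.

Thus $\max_ZF(\cdot,h)\ge c_\eta$ for every $h$. By the minimax theorem, some $(x,x^1,\dots,x^n)\in Z$ satisfies
\begin{equation}\label{eq:penalty}
\ip{v}{x}-3\sum_it_i\ge c_\eta,\qquad\text{where }t_i:=\TV(x,x^i).
\end{equation}

\emph{Step 2: coupling.} The outcomes $x$ and $x^i$ have the same marginal on $\Omega$. Couple them maximally state by state, and make the $n$ couplings conditionally independent given the draw from $x$. This gives random action profiles $a,a^1,\dots,a^n$ and a state $\omega$ with
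\[
(a,\omega)\sim x,\qquad(a^i,\omega)\sim x^i,\qquad\Pr(a^i\ne a)=t_i.
\]
Let $e_i\in E_i$ be the item with $a^i_i\in R_i(e_i)$, and let $y$ be the law of $(e_1,\dots,e_n,\omega)$. Condition \eqref{eq:Y} for receiver $i$ involves only the law of $(e_i,\omega)$. It holds because $x^i\in X_i$, and so $y\in Y$.

Let $x'$ be the law of $(a^1_1,\dots,a^n_n,\omega)$ and put $P=P_1\cdots P_n$. Then $y\sigma=Px'$ and $\TV(x',x)\le\sum_it_i$. Since $P_ix^i=x^i$, we also have $\TV(P_ix,x)\le2t_i$. Telescoping gives $\TV(Px,x)\le2\sum_it_i$. Therefore
\[
\TV(y\sigma,x)\le\TV(Px',Px)+\TV(Px,x)\le3\sum_it_i.
\]
As $0\le v\le1$, inequality \eqref{eq:penalty} yields $\ip{v}{y\sigma}\ge c_\eta$.
\end{proof}

\section{Proofs for Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $\Omega=A_1=\{1,\dots,m\}$, with the uniform prior, and let $A_2=\{0,1,\dots,m\}$. Action $0$ is approval. Set $v=\mathbf 1_{a_2=0}$, $u_1=0$, and
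\[
u_2(j,0,\omega)=\mathbf 1_{\omega=j},\qquad u_2(j,l,\omega)=\mathbf 1_{\omega=l}-\mathbf 1_{l=j}\quad(l\ge1).
\]

Fix $\eta\in(0,1)$. For $p\in\Delta(A_1)$, let $\pi_p$ tell receiver 1 nothing. In state $\omega$, it sends receiver 2 the message ``approve'' with probability $1-\eta+\eta p_\omega$, and a null message otherwise. If receiver 1 plays $p$, the unnormalized advantage of action $0$ over $l\ge1$ after ``approve'' is
\[
\frac1m\sum_\omega(1-\eta+\eta p_\omega)(p_\omega-\mathbf 1_{\omega=l}+p_l)
=\frac\eta m\sum_\omega p_\omega^2+(1-\eta)p_l\ \ge\ \frac\eta{m^2}.
\]
So approval is optimal after this message at every type $\theta$ within $\eta/(2m^2)$ of $\theta_0$.

Fix such a type, and let $q\in\Delta(A_2)$ denote play after the null message. Map $(p,q)$ to the product of two sets, both computed with the policy $\pi_p$ held fixed: receiver 1's mixed best replies, and receiver 2's mixed best replies after the null message. The unnormalized payoffs are continuous in $(p,q)$, so Kakutani's theorem gives a fixed point. This is an equilibrium of $(\theta,\pi_p)$ in which the sender earns at least $1-\eta$. Hence $W^*(\theta_0)=1$ and $\LC=0$.

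Next, for $\delta>0$, let $\theta_j$ give receiver 1 a bonus $\delta$ for action $j$ and charge receiver 2 a cost $\delta$ for approval. At $\theta_j$, receiver 1 plays $j$, and receiver 2 approves only if $j$ is the unique most likely state under his posterior. For any policy $\pi$ these $m$ events are disjoint, so $\sum_{j=1}^mW(\theta_j,\pi)\le1$. Thus $\Lambda(\delta)\le1/m$, and Lemma~\ref{lem:losses} completes the proof.
\end{proof}

For Theorem~\ref{thm:generic} we first consider finite games, with action profiles $K=\prod_{i=1}^nK_i$, states $K_0$ and a uniform prior. Given rates $q_i(a,b)\ge0$ for distinct $a,b\in K_i$, define
\[
(Q_ih)(k,w):=\sum_{b\ne k_i}q_i(k_i,b)\,[h(b,k_{-i},w)-h(k,w)],\qquad D:=\sum_iQ_iu_i.
\]
Every obedient outcome satisfies $\ip{D}{x}\le0$.

\begin{lemma}\label{lem:finite}
Suppose $|K_0|\ge2$. For a dense set of utility profiles there are rates $q$, a nonempty set $J=\prod_iJ_i\subseteq K$, and an outcome $x^\circ$ supported on $J\times K_0$, such that:
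\begin{itemize}
\item[(a)] $D=0$ on $J\times K_0$ and $D>0$ elsewhere;
\item[(b)] under $x^\circ$, each action in $J_i$ is recommended with positive probability and is then the unique best reply.
\end{itemize}
Such profiles are also dense among separable profiles.
\end{lemma}

\begin{proof}
An upper semicontinuous real function on a complete metric space is continuous on a residual set. Moreover, $W^*$ is $1$-Lipschitz in $v$. Using a countable dense set of sender utilities, we obtain a residual set of profiles at which $W^*$ is continuous for every $v$.

From this set remove the profiles with the following property: for some $C=\prod_iC_i\subseteq K$ with $|C|\ge2$, some mixed profile $\alpha$ on $C$ makes each receiver $i$ indifferent on $C_i$ in every state. Here $\alpha$ has $s=\sum_i(|C_i|-1)\ge1$ degrees of freedom, and each fixed $\alpha$ imposes $|K_0|s>s$ independent linear conditions on the utilities. The profiles with this property thus form a semialgebraic set of positive codimension, which is nowhere dense. Fix one of the remaining profiles.

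Consider the linear program that maximizes $0$ over obedient outcomes. By \citet{GT}, it has a strictly complementary pair of primal and dual solutions. That is, there are an obedient $x^\circ$, rates $q$, and numbers $\lambda(w)$ summing to zero, such that:
\begin{itemize}
\item $D(k,w)+\lambda(w)\ge0$, with equality exactly when $x^\circ(k,w)>0$;
\item $q_i(a,b)=0$ exactly when the obedience constraint from $a$ to $b$ is slack at $x^\circ$.
\end{itemize}

View $Q_i$ as the generator of a Markov chain on $K_i$. Choose any recurrent classes $C_i$, with stationary distributions $\alpha_i$. The average of $D(\cdot,w)$ under $\prod_i\alpha_i$ is zero, so $\lambda(w)\ge0$ for every $w$. Hence $\lambda=0$, $D\ge0$, and $D=0$ on $C\times K_0$. Averaging only over the other receivers shows that $Q_i$ annihilates $u_i(\cdot,\alpha_{-i},w)$ on $C_i$. By irreducibility, this function is constant on $C_i$. Our choice of utilities therefore forces $|C|=1$. So every recurrent action is absorbing. Let $J_i$ be the set of these actions.

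Let $h_i(a)$ be minus the expected time to absorption from $a$, so that $Q_ih_i=\mathbf 1_{k_i\notin J_i}$. Replacing each $u_i$ by $u_i+th_i$, with $t>0$, keeps $D$ nonnegative and makes it positive outside $J\times K_0$. For $v=\mathbf 1_{k\notin J}$, the value at these perturbed profiles is thus zero. By continuity it is also zero at $t=0$, so $x^\circ$ is supported on $J\times K_0$. All rates out of $J_i$ vanish, so $D=0$ on $J\times K_0$. Strict complementarity now gives (a) and (b).

For separable profiles, apply the result to each receiver alone, and draw the recommendations independently conditional on the state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
By Lemma~\ref{lem:losses}, $\mathcal R$ is the set of types at which $\LM=0$ for every $v$. The function
\[
\theta\mapsto\sup_{\pi}\ \sup_{\delta>0}\ \inf_{\theta'\in\Ball_\delta(\theta)}W(\theta',\pi)
\]
is lower semicontinuous. Hence $\LM$ is upper semicontinuous in the type, and its zero set is a $G_\delta$. Since $\LM$ is $2$-Lipschitz in $v$, it suffices to consider countably many $v$. So $\mathcal R$ is a $G_\delta$.

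To prove density, fix a type $(u_i)_i$ and $\rho>0$. Choose finite $\rho$-nets $K_i\subseteq A_i$ and $K_0\subseteq\Omega$, with $|K_0|\ge2$. Choose continuous partitions of unity $(\varphi_{i,k})_{k\in K_i}$ and $(\psi_w)_{w\in K_0}$ in which each function equals $1$ near its net point and vanishes beyond distance $2\rho$ from it. Let $(u_i^*)_i$ be a profile on $K\times K_0$ as in Lemma~\ref{lem:finite}, within $\rho$ of the restriction of $(u_i)_i$. Define a type $\theta'$ by
\[
u_i'(a,\omega):=\sum_{k\in K,\,w\in K_0}\psi_w(\omega)\Big(\prod_j\varphi_{j,k_j}(a_j)\Big)u_i^*(k,w)-d(a_i,K_i).
\]
As $\rho\downarrow0$, this type converges to the given one. If the given type is separable, choose $u^*$ separable; then $\theta'$ is separable too. We show that $\theta'\in\mathcal R$.

An action $a_i\notin K_i$ is strictly dominated by the lottery $(\varphi_{i,k}(a_i))_{k\in K_i}$. Obedient outcomes are therefore supported on $K\times\Omega$. They give the function $\sum_w\psi_w(\omega)D(k,w)$ a nonpositive expectation, so by (a) they are supported on $J\times\Omega$.

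For small $c>0$, the measure
\[
c\sum_{k,w}x^\circ(k,w)\,\operatorname{Dirac}_k\otimes\,\mu_0(\,\cdot\mid\psi_w=1)
\]
has a state marginal of at most $\mu_0/2$. Complete it to an outcome $\tilde x$ by playing, on the remaining mass, an equilibrium of the game with the remaining prior and no information. Both parts satisfy the obedience inequalities, so $\tilde x$ is obedient. By (b) and the strict domination above, each recommendation in $J_i$ is the unique best reply in $A_i$.

Fix $v$ and $\epsilon\in(0,1)$, and let $x^*$ be an optimal obedient outcome at $\theta'$. The finite policy $x=(1-\epsilon)x^*+\epsilon\tilde x$ also makes each recommendation the unique best reply. Choose $r>0$ such that $\osc(r)\le\epsilon$ and each $\varphi_{i,k}$ equals $1$ on the closed $r$-ball around $k$. Restrict every receiver to the closed $r$-ball around his recommendation.

At $\theta'$, a receiver's payoffs do not depend on the others' choices within these balls. By compactness, his recommendation beats all actions outside his ball by a fixed positive margin. At every type close enough to $\theta'$, an equilibrium of the restricted game is therefore an equilibrium of the unrestricted game. One exists by Glicksberg's theorem, and it gives the sender at least $W^*(\theta')-2\epsilon$. Hence $\LM=0$ at $\theta'$. The assertion about tie-breaking follows from Theorem~\ref{thm:equiv}.
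\end{proof}

\end{document}
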